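# InfoNCE Is Nearly Optimal Evidence Against Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

InfoNCE is usually treated as a biased estimate of mutual information, and is turned into an independence test by permutation. We ask how much evidence against independence its value carries, and how much more any other statistic could obtain. Let $I_n(P)$ be the population InfoNCE bound with batch size $n$ and the best critic. Let $G_n(P)$ be the largest expected log e-value, per observation, that $n$ pairs from $P$ can give against independence with unknown marginals. We prove that
$$I_n(P)\le G_n(P)\le I_{Cn}(P)$$
for a universal constant $C$, every $n$, and every joint distribution $P$. Thus, up to a constant factor in batch size, the bias of InfoNCE is a cost that every valid test pays for not knowing the marginals. It follows that $G_n\le(1+O(1/\log n))I_n$ uniformly in $P$, and this rate is sharp. We also find the largest possible gap $G_n-I_n$, about $0.821$ nats, and the $1/n$ term of $G_n$ for every distribution on a finite table.

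## 1 Introduction

A common way to look for dependence between high-dimensional variables is to train a critic to tell true pairs from mismatched ones. Its success is often reported through InfoNCE (van den Oord et al., 2018; Poole et al., 2019), a lower bound on mutual information. Xu, Liu and Sutherland (2026) ask whether a small estimate, such as $0.12$, indicates real dependence. They answer with a permutation test, in which the normalizing term of InfoNCE cancels. In their experiments, critics trained with InfoNCE also give stronger tests than critics trained on an approximation to test power. This suggests a further question: is the value of InfoNCE, with its normalization, already close to the best available measure of evidence against independence?

Existing results give reasons for doubt. InfoNCE never exceeds $\log n$, and even with the best critic it falls short of the mutual information at finite batch sizes (Ryu et al., 2025). McAllester and Stratos (2020) show that every distribution-free confidence bound on mutual information has a ceiling of order $\log n$. That ceiling does not say what is possible for a particular distribution, especially one whose mutual information is small.

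We measure evidence by the expected logarithm of an e-variable, following Grünwald, de Heide and Koolen (2024). The closest earlier results are as follows.

- Turner, Ly and Grünwald (2021) found the optimal e-variable for the $k$-sample problem. In Section 2 we observe that, with $n$ groups of size one, it is exponentiated InfoNCE. This settles our question for procedures that condition on one of the variables, including permutation methods.
- Under the usual independence null, both variables are i.i.d., and stronger e-variables exist. Hao and Grünwald (2024) find the optimal growth asymptotically for exponential families, against a simple alternative, when a certain difference of covariance matrices is semidefinite. For independence that difference is indefinite under every alternative, and in general the model is infinite-dimensional.

Our main contribution is a converse covering all valid procedures (Section 3). From $n$ pairs, none obtains more evidence per pair than InfoNCE obtains with batch size $Cn$. The result needs no assumptions on dimension, densities or moments. Section 4 gives sharp constants for deterministic dependence and for finite tables. We are not aware of an earlier finite-sample characterization of the optimal evidence for this null. Proofs of the main results are in the appendices.

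## 2 Tests Based on the Value of InfoNCE

Let $P$ be a distribution on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. Write $\mu,\nu$ for its marginals, $P_y$ for the law of $X$ given $Y=y$, and $Q=\mu\otimes\nu$. The mutual information is $I(P)=\mathrm{KL}(P\|Q)$.

**Problem 2.1 (Optimal evidence).** An *e-variable* is a function $S\ge0$ of $n$ pairs such that $\int S\,d(\mu'\otimes\nu')^n\le1$ for all distributions $\mu',\nu'$. Determine
$$G_n(P)=\frac1n\sup_S\ \mathbb E_{P^n}\log S .$$

By Markov's inequality, $1/S$ is a valid $p$-value. If the marginals were known, the answer to Problem 2.1 would be $I(P)$. Hence $I-G_n$ is the cost of not knowing them.

For a critic $f:\mathcal X\times\mathcal Y\to[-\infty,\infty]$, define
$$\hat I_n^f=\frac1n\sum_{i=1}^n\log\big(n\,a_i(x_i)\big),\qquad a_j(x)=\frac{e^{f(x,y_j)}}{\sum_{l=1}^n e^{f(x,y_l)}}.$$
If the denominator is $0$ or $\infty$, the weights are uniform over the largest entries. Let $L$ be the density of the absolutely continuous part of $P$ with respect to $Q$, and set $L=\infty$ on a $Q$-null set carrying the singular part. Define $I_n(P)=\mathbb E\,\hat I_n^{\log L}$.

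The next result is that of Turner et al. (2021, Theorem 1 and equation (2.4)), translated to this setting.

**Proposition 2.2.**

(a) For every critic and all fixed $y_1,\dots,y_n$, we have $\mathbb E\exp(n\hat I_n^f)\le1$ whenever the $x_i$ are i.i.d.

(b) Every statistic $S\ge 0$ with this conditional validity property satisfies $\mathbb E_{P^n}\log S\le nI_n(P)$.

*Proof.* The numbers $\mathbb E a_i(X)$ sum to one. So $\mathbb E\exp(n\hat I_n^f)=\prod_i n\,\mathbb E a_i(X)\le1$ by the AM–GM inequality.

For (b), put $\bar\mu=\frac1n\sum_jP_{y_j}$. Almost surely $L(x_i,y_j)<\infty$ for $i\ne j$. Hence the critic $\log L$ has $n\,a_i(x_i)=(dP_{y_i}/d\bar\mu)(x_i)$, and
$$I_n(P)=\mathbb E\,\mathrm{KL}(P_{y_1}\|\bar\mu).\tag{1}$$
Given the $y_j$, $S$ has mean at most one under $\bar\mu^n$. Its expected logarithm is therefore at most $\mathrm{KL}(\bigotimes_iP_{y_i}\|\bar\mu^n)$. Now average over the $y_j$. ∎

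Thus $\exp(-n\hat I_n^f)$ is a valid $p$-value for any critic chosen independently of the test data. An InfoNCE value of $0.12$ on 100 held-out pairs gives $p=e^{-12}$.

Part (b) shows that $\log L$ is the best critic. It also covers every statistic whose average over reorderings of the $x_i$ is at most one.

## 3 Connecting InfoNCE and Optimal Evidence

Define the skew divergence
$$D_\lambda(P)=\mathrm{KL}\big(P\,\|\,(1-\lambda)Q+\lambda P\big).$$
Lee and Shin (2022) previously related such divergences to contrastive objectives.

**Theorem 3.1 (InfoNCE characterizes optimal evidence).** There is a universal integer $C$ such that, for every $P$ and every $n\ge1$,
$$D_{1/n}(P)\le I_n(P)\le G_n(P)\le D_{1/(Cn)}(P)\le I_{Cn}(P).$$
One may take $C=5\cdot10^{10}$.

The third inequality is the substantial one. We have not optimized $C$.

**Proof strategy.** We construct a mixture of independent models that explains the data better than $Q$ does. Pairs with likelihood ratio much larger than $n$ can be explained by adding atoms to both marginals, so each contributes at most $\log n+O(1)$ nats.

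The remaining pairs make the two empirical marginals fluctuate together. We imitate this by perturbing $\mu$ and $\nu$ with correlated Gaussian fields. In high dimension, such fields can have very large pointwise variance. We therefore first replace one marginal by a random finite pool of atoms, with weights adapted to the local strength of dependence. On this pool, a perturbation of size $t$ gains order $t$, while the pool and all error terms cost order $t^2$.

### 3.1 Consequences for tests

The first consequence compares the two quantities at the same batch size.

**Corollary 3.2.** For every $P$ and every $n\ge3$,
$$G_n(P)\le\Big(1+\frac{25}{\log n-1}\Big)I_n(P).$$

The converse also applies to procedures that are not built from e-variables.

**Corollary 3.3.**

(a) Let $p\in[0,1]$ be any valid $p$-value for independence from $n$ pairs, and let $A=\mathbb E_{P^n}\log(1/p)$. Then $A-\log(1+A)-1\le nI_{Cn}(P)$. The InfoNCE $p$-value with the best critic has $A\ge nI_n(P)$.

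(b) Suppose there are $b\to\infty$ independent batches of $n$ pairs, and the null allows each batch its own product distribution. Consider tests of level $e^{-bnR}$, with $R>0$, when the data are drawn from $P$. If $R<I_n(P)$, rejecting when the average of $\hat I_n^{\log L}$ exceeds $R$ is valid and has power tending to one. If $R>I_{Cn}(P)$, no valid test has power tending to one.

## 4 Sharp Constants

### 4.1 The largest possible gap

Let $c_*\approx1.2550$ be the unique solution of $c\log\frac c{c-1}=2$ with $c>1$, and put
$$\kappa=\log\frac{c_*^2}{c_*-1}-1\approx0.8208.$$

**Theorem 4.1.** For every $P$ and $n$, we have $G_n(P)\le I_n(P)+\kappa$. If $X=Y$ has an atomless distribution, then $I_n=\log n$ and $G_n-I_n\to\kappa$.

In particular, the order $1/\log n$ in Corollary 3.2 cannot be improved.

### 4.2 Finite tables

Let $\rho_1,\rho_2,\ldots\in(0,1]$ be the canonical correlations of $P$: the nonzero singular values of the operator $L^2(\nu)\to L^2(\mu)$ with kernel $L-1$.

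**Theorem 4.2.** If $\mathcal X$ and $\mathcal Y$ are finite, then
$$n(I-I_n)\to\frac12\sum_j\rho_j^2,\qquad n(I-G_n)\to\frac12\sum_j\big(\rho_j-\log(1+\rho_j)\big).$$

The first limit is the usual bias expansion, included for comparison. For dependent $P$, the ratio of the two limits lies between $2$ and $1/(1-\log2)\approx3.26$. On a fixed table, then, the best statistic asymptotically matches InfoNCE with two to 3.26 times the batch size. The upper value is attained when $X=Y$, so the constant in Theorem 3.1 must exceed $3.25$.

## 5 Discussion

**Permutation tests do not use the whole null.** When $X=Y$ is atomless, a permutation $p$-value is at least $1/n!$. The attainable evidence per pair is then $\log n-1+o(1)$ for permutation methods, $\log n$ for InfoNCE, and $\log n+\kappa+o(1)$ for the best statistic. These correspond to using exchangeability, i.i.d. sampling of one variable, and i.i.d. sampling of both.

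**InfoNCE training optimizes a testing criterion.** By Proposition 2.2, maximizing the population bound maximizes the expected logarithm of a valid e-variable. By Theorem 3.1, with unrestricted critics this family is nearly optimal among all e-variables. This is consistent with the experiments of Xu et al. (2026), although it does not prove their comparison of permutation tests.

**Scope.** Our optimality statements concern expected log evidence and error exponents, with the best critic. They do not cover the cost of learning that critic. At a fixed level such as $0.05$, a permutation threshold can give more power than the threshold $\log(1/\alpha)/n$.

## 6 Conclusion and Future Work

For every joint distribution, the InfoNCE curve $n\mapsto I_n$ determines the optimal evidence against independence up to a constant rescaling of $n$. The best universal constant remains open, and our upper and lower bounds on it are far apart. It would also be useful to find an efficiently computable e-variable that recovers the gains of Section 4 with a learned critic.

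## A Optimal Evidence: General Distributions

### A.1 Preliminaries

Taking empirical marginals as the null shows that every e-variable on $n$ pairs is at most $n^{2n}$. Thus $0\le G_n<\infty$. Averaging over reorderings of the pairs preserves validity and cannot decrease $\mathbb E\log S$, so we take e-variables to be symmetric.

We use three standard results.

1. **Donsker–Varadhan.** If $S\ge0$ and $\mathbb E_{\mathsf R}S\le1$, then $\mathbb E_{\mathsf A}\log S\le\mathrm{KL}(\mathsf A\|\mathsf R)$. We call $\mathsf A$ the actual law and $\mathsf R$ the reference law. Both may include auxiliary variables.
2. **Finner (1992).** If $Z_1,\dots,Z_{n+1}$ are independent and $F_i\ge0$ does not depend on $Z_i$, then $\mathbb E\prod_iF_i^{1/n}\le\prod_i(\mathbb EF_i)^{1/n}$.
3. **Mecke's formula** (Last and Penrose, 2017). If $\Pi$ is a Poisson process with intensity $\Lambda$ and $F\ge0$, then $\mathbb E\sum_{y\in\Pi}F(y,\Pi)=\int\mathbb EF(y,\Pi+\delta_y)\,\Lambda(dy)$.

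Throughout, $h=L-1$.

### A.2 Lemmas

**Lemma A.1 (Monotonicity).** $G_n\le G_{n+1}$.

*Proof.* Let $S$ be an e-variable on $n$ pairs, and let $z_{-i}$ omit the $i$th of $n+1$ pairs. By Finner's inequality, $\prod_iS(z_{-i})^{1/n}$ is an e-variable. Its expected logarithm is $\frac{n+1}n\mathbb E\log S$. ∎

**Lemma A.2 (Removing a component).** If $P=(1-\varepsilon)P_0+\varepsilon P_1$, then
$$G_n(P)\le(1-\varepsilon)G_n(P_0)+\varepsilon\log(e^3n).$$

*Proof.* Let $S$ be an e-variable. Fix $j$ pairs $z'_l=(x'_l,y'_l)$ and put $i=n-j$. Given $\mu',\nu'$, consider the null with marginals
$$\tfrac in\mu'+\tfrac1n\sum_l\delta_{x'_l},\qquad \tfrac in\nu'+\tfrac1n\sum_l\delta_{y'_l}.$$
Expand its $n$-fold product. Keep the $n!/i!$ terms in which each $z'_l$ occurs once and all other coordinates use $\mu'\otimes\nu'$. This gives
$$1\ge\frac{n!}{i!}\,n^{-2j}\Big(\frac in\Big)^{2i}\int S(\cdot,z')\,d(\mu'\otimes\nu')^i .$$
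We have $n!/i!\ge(n!)^{j/n}\ge(n/e)^j$ and $(i/n)^i\ge e^{-j}$. Hence $S(\cdot,z')/(e^3n)^j$ is an e-variable on $i$ pairs.

Now sample from $P$, and condition on which pairs came from $P_1$ and on their values. The conditional mean of $\log S$ is at most $iG_n(P_0)+j\log(e^3n)$, by Lemma A.1. Finally, $\mathbb Ej=n\varepsilon$. ∎

### A.3 The cost of unknown marginals

**Proposition A.3.** Suppose $I(P)<\infty$ and $N\ge1$. Let $M\sim\mathrm{Poisson}(N)$ and $\chi=\int_{\{L\le N\}}h^2\,dQ$. Then, with $c=10^{-7}$,
$$\mathbb E[M\,G_M(P)]\le N\,I(P)-c\,\chi .$$

*Proof.* Choose an e-variable with nonnegative expected logarithm for each sample size, using $1$ for the empty sample. Together these define a function $S$ of a finite point configuration. It has mean at most one under every Poisson process with finite product intensity. It suffices to bound $\mathbb E\log S(\omega)$ when $\omega$ is Poisson with intensity $NP$.

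We may assume $\chi>0$, since $G_m\le I$ for all $m$. After discarding null sets, every row and column of $L$ integrates to one. Fix
$$t=10^{-6},\qquad\delta=(144t)^2 .$$

**Step 1: a truncated kernel.** Let $k_0=h\mathbf 1\{L\le N\}/N$, so that $|k_0|\le\min\{1,(L+1)/N\}$. Put
$$v_X(x)=\int k_0^2\,d\nu,\qquad v_Y(y)=\int k_0^2\,d\mu,\qquad q=\int k_0^2\,dQ=\chi/N^2 .$$
All three are at most $2/N$. The proposition is symmetric in $X$ and $Y$, so we may assume that $k=k_0\mathbf 1\{v_X(x)\le v_Y(y)\}$ satisfies $\int k^2dQ\ge q/2$. With $w=v_Y+q$, we have
$$q\le w\le\frac4N,\quad\int w\,d\nu=2q,\quad\int k^2d\mu\le w(y),\quad\int\frac{k^2}{w}\,d\nu\le1,\quad kh=Nk^2.\tag{2}$$
The fourth bound holds because $w(y)\ge v_X(x)$ wherever $k\ne0$.

**Step 2: a random pool.** Let $\Pi=(y_j)$ be a Poisson process with the finite intensity $\nu/(\delta w)$. Put $\theta_j=\delta w(y_j)$ and $p_j=N\theta_j\le4\delta$. Select each index $j$ independently with probability $p_j$, and attach $x_j\sim P_{y_j}$ to it. The selected pairs form a Poisson process $\omega$ with intensity $NP$. We record each selected pair as $(x_j,j)$.

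Put $s=\sum_j\theta_j$ and $\ell(x)=\sum_j\theta_jL(x,y_j)$. Then
$$\mathbb Es=\mathbb E\ell(x)=1,\qquad\operatorname{Var}s=2\delta q,\qquad\mathbb E\sum_jp_j^2=2\delta\chi.\tag{3}$$
An empty pool contributes zero to every divergence below. For a nonempty pool, define
$$\bar\nu_j=\theta_j/s,\qquad r=\ell/s,\qquad\bar\mu=r\mu,\qquad\bar P(dx,j)=\bar\nu_jP_{y_j}(dx).$$
The distribution $\bar P$ has marginals $\bar\mu$ and $\bar\nu$.

Given $\Pi$, let $K_0$ be the divergence of the law of $\omega$ from the Poisson law with intensity $Ns\,\bar\mu\otimes\bar\nu$. Computing it index by index gives
$$\begin{aligned}K_0&=\sum_j\Big[(1-p_j)\log(1-p_j)+p_j+p_j\mathrm{KL}(P_{y_j}\|\bar\mu)\Big]\\&\le\sum_jp_j^2+\sum_jp_j\mathrm{KL}(P_{y_j}\|\mu)-Ns\,\mathrm{KL}(\bar\mu\|\mu).\end{aligned}\tag{4}$$
The middle term on the last line has mean $NI(P)$.

If $s\in[1/2,2]$, define
$$A=\Big\{x:\ \ell(x)\le9,\ \ \sum_jk(x,y_j)^2\le9/\delta\Big\},$$
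and otherwise let $A=\emptyset$. Note that $r\le18$ on $A$.

Fix $(x,y)$ with $k(x,y)\ne0$. By (2), (3), and the Markov and Chebyshev inequalities, with probability at least $1/2$ we have
$$\ell(x)\le8,\qquad\sum_jk(x,y_j)^2\le8/\delta,\qquad|s-1|\le1/2 .$$
Adding $y$ to the pool increases $\ell(x)$ and $s$ by at most $4\delta$, since $L(x,y)\le N$. It increases the sum of squares by at most one. So $x\in A$ for the enlarged pool, and Mecke's formula gives
$$\mathbb E\sum_j\theta_j\int_A(kh)(x,y_j)\,d\mu\ \ge\ \frac12\int kh\,dQ\ \ge\ \frac{Nq}4.\tag{5}$$

**Step 3: bounded features.** Fix a pool with $s\in[1/2,2]$, and let $H=L^2(\bar\nu)$. The vectors $e_j=\mathbf 1_{\{j\}}/\bar\nu_j$ satisfy
$$\langle v,e_j\rangle=v(j),\qquad\|e_j\|^2=1/\bar\nu_j,\qquad\sum_j\bar\nu_j\,e_j\otimes e_j=\mathrm{Id}.$$
Define $k_x\in H$ by $k_x(j)=\mathbf 1_A(x)k(x,y_j)$, and $T:H\to L^2(\bar\mu)$ by $(Tv)(x)=\langle k_x,v\rangle$. Let $\Delta$ be multiplication by $\bar\nu_j/\sqrt\delta$, and put
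$$B=(T^*T+\Delta^2)^{1/2}.$$

The absolute row integrals of the kernel of $T$ are at most $19/N$, and its absolute column integrals are at most $36/N$. Schur's test gives $\|T\|^2\le684/N^2$. Also $\|\Delta\|\le8\sqrt\delta/N\le1/N$. By (2), $\|Te_j\|^2\le18w(y_j)\le36\bar\nu_j/\delta$, so $\|Be_j\|^2\le37\bar\nu_j/\delta$. Therefore
$$\|B\|\le\frac{27}N,\qquad\operatorname{tr}B^2=\sum_j\bar\nu_j\|Be_j\|^2\le\frac{148}\delta\sum_j\theta_j^2.\tag{6}$$

Set $\phi_0(x)=B^{-1/2}k_x$ and $\psi_0(j)=B^{1/2}e_j$, so that $\langle\phi_0(x),\psi_0(j)\rangle=k_x(j)$. The square root is operator monotone, so $B\succeq\Delta$. Hence
$$\|\phi_0(x)\|^2\le\langle k_x,\Delta^{-1}k_x\rangle\le\frac9{\sqrt\delta},\qquad\|\psi_0(j)\|^2\le\|e_j\|\,\|Be_j\|\le\frac9{\sqrt\delta}.$$
Their second-moment operators under $\bar\mu$ and $\bar\nu$ are $B^{-1/2}T^*TB^{-1/2}\preceq B$ and $B$.

Obtain $\phi,\psi$ by centering $\phi_0,\psi_0$ under $\bar\mu,\bar\nu$ and multiplying by $\sqrt t$. By the choice of $\delta$,
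$$\|\phi\|,\|\psi\|\le\tfrac12,\qquad\operatorname{Cov}_{\bar\mu}\phi\preceq tB,\qquad\operatorname{Cov}_{\bar\nu}\psi\preceq tB.\tag{7}$$
Let $u(x,j)=\phi(x)+\psi(j)$. Then $\|u\|\le1$, $\int u\,d\bar P=0$, and $\Sigma:=\int u\otimes u\,d\bar P\preceq4tB$. For pools with $s\notin[1/2,2]$, set $\phi=\psi=0$.

**Step 4: the reference law.** The pool has the same distribution under the actual and reference laws. Given the pool, extend them as follows.

- Under the actual law, put $U=\sum_{z\in\omega}u(z)$ and draw $\Gamma\sim\mathcal N(U,\mathrm{Id})$ in $H$.
- Under the reference law, draw $\Gamma\sim\mathcal N(0,\mathrm{Id})$. Then draw $\omega$ as a Poisson process with intensity $Ns\,F_\Gamma\cdot(\bar\mu\otimes\bar\nu)$, where
$$F_\Gamma(x,j)=e^{\langle\Gamma,\phi(x)\rangle-\|\phi(x)\|^2/2}\;e^{\langle\Gamma,\psi(j)\rangle-\|\psi(j)\|^2/2}.$$

The reference intensity is a product measure, and remains one after mapping $j$ to $y_j$. So $S$ has reference mean at most one. Hence $\mathbb E\log S\le\mathbb EK$, where $K$ is the divergence between the two laws of $(\omega,\Gamma)$ given $\Pi$.

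In the rest of this step, expectations are under the actual law given $\Pi$. The Gaussian and Poisson likelihood ratios give
$$K=K_0+\tfrac12\mathbb E\|U\|^2-\mathbb E\sum_{z\in\omega}\log F_\Gamma(z)+\mathcal R,\qquad\mathcal R=Ns\int(\mathbb EF_\Gamma-1)\,d\bar\mu\,d\bar\nu .$$
Since $\mathbb E[\Gamma\mid\omega]=U$, and since different indices are independent,
$$\mathbb E\sum_{z\in\omega}\log F_\Gamma(z)=\mathbb E\|U\|^2-\frac{Ns}2\int(\|\phi\|^2+\|\psi\|^2)\,d\bar P,$$
$$\mathbb E\|U\|^2\ge Ns\int\|u\|^2d\bar P-\sum_jp_j^2 .$$
Consequently,
$$K\le K_0+\tfrac12\sum_jp_j^2-Ns\int\langle\phi,\psi\rangle\,d\bar P+\mathcal R.\tag{8}$$

To bound $\mathcal R$, we use $e^a\le1+a+a^2$ for $|a|\le1$. For fixed $z=(x,j)$,
$$\mathbb Ee^{\langle U,u(z)\rangle}\le\exp\Big(Ns\int\big(e^{\langle u(z'),u(z)\rangle}-1\big)\bar P(dz')\Big)\le e^{b(z)},$$
where $b(z)=Ns\langle u(z),\Sigma u(z)\rangle$. Thus $\mathbb EF_\Gamma\le e^{a+b}$, with $a=\langle\phi,\psi\rangle$.

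By (6) and (7), $|a|\le1/4$ and $0\le b\le216t$. Hence $e^{a+b}-1\le a+2a^2+2b$. Under $\bar\mu\otimes\bar\nu$, (7) gives
$$\int a=0,\qquad\int a^2\le t^2\operatorname{tr}B^2,\qquad\int b\le16Nt^2\operatorname{tr}B^2 .$$
It follows that $\mathcal R\le68N^2t^2\operatorname{tr}B^2$ when $s\in[1/2,2]$. Otherwise $\mathcal R=0$.

**Step 5: the gain.** Put $m(x)=\sum_j\theta_jk(x,y_j)$. By construction,
$$Ns\int\langle\phi,\psi\rangle\,d\bar P=Nt\sum_j\theta_j\int_A(kh)(x,y_j)\,d\mu-Nt\int_A(r-1)m\,d\mu.\tag{9}$$
By (5), the first term has mean at least $t\chi/4$.

For the second term, note that $r\log r-r+1\ge(r-1)^2/36$ on $A$, and $m^2\le s\sum_j\theta_jk(\cdot,y_j)^2$. Also $t(r-1)m\le s(r-1)^2/36+9t^2m^2/s$. Therefore
$$Nt\int_A(r-1)m\,d\mu\le Ns\,\mathrm{KL}(\bar\mu\|\mu)+9Nt^2\sum_j\theta_j\int k(x,y_j)^2d\mu.\tag{10}$$
The first term on the right cancels the negative term in (4). The second has mean at most $9Nt^2q\le9t^2\chi$.

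By (3) and (6), $\mathbb E\mathcal R\le68\cdot296\,t^2\chi$. Combining (4) and (8)–(10), and averaging over the pool,
$$\mathbb E\log S\le NI(P)-\Big(\frac t4-3\delta-9t^2-20128t^2\Big)\chi\le NI(P)-\Big(\frac t4-10^5t^2\Big)\chi .$$
The last coefficient exceeds $10^{-7}$. ∎

### A.4 Main Results

**Proof of Theorem 3.1.** We have $D_\lambda=\mathbb E_P\log\frac L{1-\lambda+\lambda L}$, where the ratio is $1/\lambda$ on $\{L=\infty\}$. Since $\int L(x,y)\,\nu(dy)\le1$, Jensen's inequality over $y_2,\dots,y_n$ gives $I_n\ge D_{1/n}$. This proves the first and fourth inequalities. Proposition 2.2(a) proves the second.

For the third, put $\tau=300n$ and $N=4\tau$. Define
$$E=\{L\le\tau\},\qquad\varepsilon=P(E^c),\qquad J=\int_E\log L\,dP,\qquad V=\int_Eh^2\,dQ .$$
On $E$ we have $h^2\le\tau L+1$, so $V\le\tau+1$. Suppose first that $\varepsilon<1$, and let $P_0=P(\cdot\mid E)$. Then
$$(1-\varepsilon)I(P_0)\le(1-\varepsilon)\mathrm{KL}(P_0\|Q)\le J+\varepsilon.\tag{11}$$

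We next bound from below the quantity $\chi$ of Proposition A.3 for $P_0$. Let $a(x)=P(E\mid x)$ and $b(y)=P(E\mid y)$. The product of the marginals of $P_0$ is $ab\,Q/(1-\varepsilon)^2$, and the likelihood ratio of $P_0$ is $(1-\varepsilon)L\mathbf 1_E/(ab)$. This ratio is at most $N$ on $E'=E\cap\{a\ge\frac12,\ b\ge\frac12\}$. Since $ab\le1$,
$$\chi\ge\int_{E'}\Big(L-\frac{ab}{1-\varepsilon}\Big)^2dQ\ge\frac12\int_{E'}h^2dQ-\int\Big(1-\frac{ab}{1-\varepsilon}\Big)^2dQ .$$
The last integral is at most $2\varepsilon$, because $\int(ab)^2dQ\le\int ab\,dQ=(1-\varepsilon)^2$. By Markov's inequality, $\mu(a<\frac12)$ and $\nu(b<\frac12)$ are each at most $2\varepsilon$. So $\int_{E\setminus E'}h^2dQ\le4(\tau+1)\varepsilon$. It follows that $\chi\ge V/2-N\varepsilon$, and hence
$$(1-\varepsilon)\chi\ge V/2-2N\varepsilon.\tag{12}$$

Let $M\sim\mathrm{Poisson}(N)$ and $\beta=\Pr(M<n)\le2^ne^{-N/2}\le e^{-N/4}$. By Lemma A.1,
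$$\mathbb E[MG_M(P_0)]=N\,\mathbb EG_{M+1}(P_0)\ge N(1-\beta)G_n(P_0).$$
Combining this with Lemma A.2, Proposition A.3, (11) and (12) gives
$$(1-\beta)G_n(P)\le J-\lambda V+\varepsilon\log(e^5n),\qquad\lambda=\frac c{2N}.\tag{13}$$
If $\varepsilon=1$, then $J=0$ and $V\le1$, and (13) follows directly from Lemma A.2.

We compare the right side of (13) with $D_\lambda$. On $E$, use $\log(1+\lambda h)\le\lambda h$ and
$$\int_Eh\,dP=V+P(E)-Q(E)\le V .$$
On $E^c$ we have $L/(1-\lambda+\lambda L)\ge\tau/2\ge e^5n$. Thus the right side of (13) is at most $D_\lambda$.

Finally, $D_\lambda$ is convex in $\lambda$ and $D_1=0$, so
$$D_\lambda\le\frac{1-\lambda}{1-\lambda/2}D_{\lambda/2}\le(1-\lambda/2)D_{\lambda/2}.$$
Since $N\ge1200$, we have $\beta\le\lambda/2$. Therefore $G_n\le D_{\lambda/2}$. As $\lambda/2=1/(4.8\cdot10^{10}n)$ and $D_\lambda$ is nonincreasing, the theorem follows. ∎

**Proof of Corollary 3.2.** Let $p,q$ be densities of $P,Q$ with respect to a common measure. Differentiating $D_\lambda$ gives
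$$D_\lambda=\int_\lambda^1\frac{1-u}u\,\Psi(u)\,du,\qquad\Psi(u)=\int\frac{(p-q)^2}{p+(1/u-1)q}.$$
The function $\Psi$ is nondecreasing. Hence
$$D_{1/(Cn)}-D_{1/n}\le\Psi(1/n)\log C,\qquad D_{1/n}\ge\Psi(1/n)(\log n-1).$$
Apply Theorem 3.1 and $\log C<25$. ∎

**Proof of Corollary 3.3.** (a) For $\eta\in(0,1]$, the calibrator $\eta p^{\eta-1}$ is an e-variable (Vovk and Wang, 2021). So $(1-\eta)A+\log\eta\le nG_n$, and in particular $A$ is finite. Take $\eta=1/(1+A)$. The claim about InfoNCE follows from the definition of $I_n$.

(b) The first claim follows by multiplying the e-variables of the batches and applying the law of large numbers.

For the second, we show by induction that a bounded e-variable $S\ge1/2$ for $b$ batches has $\mathbb E\log S\le bnG_n$. Write $z$ for the first batch and $z'$ for the others. For any product law $Q'$, the function $m(z')=\int S(z,z')\,dQ'^n(z)$ is an e-variable for $b-1$ batches. With $z'$ drawn from $P$, Jensen's inequality and the induction hypothesis give
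$$\exp\big(\mathbb E_{z'}\log S(z,z')\big)\le e^{(b-1)nG_n}\,\mathbb E_{z'}\frac{S(z,z')}{m(z')}.$$
The last factor integrates to one under $Q'^n$. So the left side divided by $e^{(b-1)nG_n}$ is an e-variable in $z$, which completes the induction.

For a test $\varphi$ of level $e^{-bnR}$, apply this bound to $S=(1+e^{bnR}\varphi)/2$. The power is at most $G_n/R+o(1)$, and $G_n\le I_{Cn}<R$. ∎

## B Optimal Evidence: Sharp Constants

### B.1 Proof of Theorem 4.1

**Upper bound.** We compare sampling with and without replacement, as in Diaconis and Freedman (1980). Draw a pool $y_1,\dots,y_m$ from $\nu$, where $m\ge n$.

Under the actual law, choose $n$ distinct indices uniformly, and attach $x\sim P_{y_j}$ to each chosen index $j$. The resulting pairs have law $P^n$. Under the reference law, choose the indices with replacement, and draw the $x$'s independently from $\frac1m\sum_jP_{y_j}$. By (1),
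$$nG_n\le\log\frac{m^n}{m(m-1)\cdots(m-n+1)}+nI_m .$$
Adding negatives can only decrease a softmax weight, so $I_m\le I_n+\log(m/n)$. Also $\log l\ge\int_{l-1}^l\log x\,dx+\frac1{2m}$ for $1\le l\le m$. Hence
$$G_n-I_n\le F(m/n)-\frac1{2m},\qquad F(v)=2\log v-\int_{v-1}^v\log x\,dx .$$

We have $F(c_*)=\kappa$, $F'(c_*)=0$, and $F''\le3.2$ on $[c_*,\infty)$. For $n\ge5$, the choice $m=\lceil c_*n\rceil$ gives the bound $\kappa+1.6/n^2-1/(2m)\le\kappa$. For $n\le4$, taking $m=n$ in the first display gives $G_n-I_n\le\frac1n\log(n^n/n!)<0.6$.

**Lower bound.** Let $X=Y$ be atomless, so that $I_n=\log n$. Let $E$ be the event that $x_i=y_i$ for all $i$ and these $n$ values are distinct. Then $P^n(E)=1$.

Given a null $\mu'\otimes\nu'$, put $p_a=\sqrt{\mu'\{a\}\nu'\{a\}}$, so that $\sum_ap_a\le1$. The null probability of $E$ is $n!$ times the $n$th elementary symmetric polynomial in the $p_a^2$. Let $\gamma=\max_{u>0}\log(1+u^2)/u$. For every $z>0$, this probability is at most
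$$n!\,z^{-2n}\prod_a(1+z^2p_a^2)\le n!\,z^{-2n}e^{\gamma z}.$$
Take $z=2n/\gamma$, and divide $\mathbf 1_E$ by this bound to obtain an e-variable. Stirling's formula gives
$$G_n\ge\log n+\log(4/\gamma^2)-1-o(1).$$
The maximizing $u$ satisfies $\log(1+u^2)=2u^2/(1+u^2)$. Therefore $1+u^{-2}=c_*$ and $4/\gamma^2=c_*^2/(c_*-1)$. ∎

### B.2 Proof of Theorem 4.2

We may assume that $\mu$ and $\nu$ have full support, since an e-variable on the product of their supports remains valid when extended by zero.

**InfoNCE.** By (1), $I-I_n=\mathbb E\,\mathrm{KL}(\bar\mu\|\mu)$. The variables $n\chi^2(\bar\mu\|\mu)$ have mean $\int h^2dQ=\sum_j\rho_j^2$ and bounded second moments. They dominate $n\mathrm{KL}(\bar\mu\|\mu)$. By Taylor expansion, $n\mathrm{KL}(\bar\mu\|\mu)-\frac n2\chi^2(\bar\mu\|\mu)\to0$ in probability. The first limit follows.

**Local coordinates.** Choose orthonormal bases $\phi$ and $\psi$ of the mean-zero functions in $L^2(\mu)$ and $L^2(\nu)$. Under $P^n$,
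$$Z_n=n^{-1/2}\sum_i\big(\phi(x_i),\psi(y_i)\big)\ \Rightarrow\ Z\sim\mathcal N(0,\Sigma),$$
with bounded fourth moments. The eigenvalues of $\Sigma$ are $1\pm\rho_j$, together with ones.

Write an arbitrary product law as $Q_\theta$, with marginal densities $1+n^{-1/2}\langle\theta_X,\phi\rangle$ and $1+n^{-1/2}\langle\theta_Y,\psi\rangle$. Let $\Lambda_\theta=dQ_\theta^n/dQ^n$. Uniformly for bounded $\theta$ and $Z_n$,
$$\log\Lambda_\theta=\langle\theta,Z_n\rangle-\|\theta\|^2/2+o(1).\tag{14}$$

We adapt the Gaussian prior of Hao and Grünwald (2024), placing it only on the directions of excess variance. Let $\pi=\mathcal N(0,(\Sigma-\mathrm{Id})_+)$, and put
$$g(z)=\int e^{\langle\theta,z\rangle-\|\theta\|^2/2}\,\pi(d\theta).$$
Computing in the eigenbasis of $\Sigma$ gives
$$\mathbb E\log g(Z)=\frac12\sum_j\big(\rho_j-\log(1+\rho_j)\big)=:R,\qquad\mathbb E\,\frac{e^{\langle\theta,Z\rangle-\|\theta\|^2/2}}{g(Z)}\le1\ \text{ for all }\theta.\tag{15}$$
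In the second expression, a coordinate with eigenvalue $\sigma>1$ contributes the factor $1$. A coordinate $l$ with eigenvalue $\sigma\le1$ contributes $e^{(\sigma-1)\theta_l^2/2}$.

**Upper bound on $G_n$.** Fix $\eta\in(0,1/2)$, and let $\pi_r$ be $\pi$ conditioned on $\|\theta\|\le r$. For large $n$, the reference law $\eta Q^n+(1-\eta)\int Q_\theta^n\,d\pi_r$ gives
$$n(I-G_n)\ge\mathbb E\log\Big(\eta+(1-\eta)\int\Lambda_\theta\,d\pi_r\Big).$$
The integrand is at least $\log\eta$. Apply (14) and Fatou's lemma as $n\to\infty$, and then Fatou's lemma as $r\to\infty$. This yields $\liminf n(I-G_n)\ge R+\log(1-\eta)$.

**Lower bound on $G_n$.** Let $b$ be continuous and compactly supported, with $0\le b\le1$. Put
$$S'=\frac{b(Z_n)}{g(Z_n)}\prod_iL(x_i,y_i),\qquad\text{so that}\qquad\mathbb E_{Q_\theta^n}S'=\mathbb E_{P^n}\Big[\Lambda_\theta\frac{b(Z_n)}{g(Z_n)}\Big].$$
By (14) and (15), this mean is at most $1+o(1)$, uniformly on each ball $\|\theta\|\le r$.

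The function $\log\Lambda_\theta$ is concave in $\theta$ and vanishes at zero. For sufficiently large fixed $r$ and all large $n$, (14) shows that it is at most $-r^2/4$ whenever $\|\theta\|=r$ and $b(Z_n)\ne0$. Concavity extends this bound to $\|\theta\|\ge r$. Since $b/g$ is bounded, we conclude that $\sup_\theta\mathbb E_{Q_\theta^n}S'\le1+o(1)$.

Thus $S=(1-2\eta)S'+\eta\exp(n\hat I_n^{\log L})$ is an e-variable for large $n$. Using $\log v\le v-1$ and $\rho_j\le1$, we have $P^n$-almost surely
$$\frac{\exp(n\hat I_n^{\log L})}{\prod_iL(x_i,y_i)}\ge\exp\Big(-\frac1n\sum_{i,j}h(x_i,y_j)\Big)\ge e^{-\|Z_n\|^2/2}.$$
Therefore
$$n(G_n-I)\ge\mathbb E\log\Big((1-2\eta)\frac{b(Z_n)}{g(Z_n)}+\eta e^{-\|Z_n\|^2/2}\Big).$$
The integrand is continuous and has at most quadratic growth, so we may pass to the limit $Z$. Letting $b\uparrow1$ gives $\liminf n(G_n-I)\ge\log(1-2\eta)-R$. Finally, let $\eta\to0$ in both bounds. ∎
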